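# A Short Convergence Proof for the Biased Wolfe Trust-Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The biased Wolfe trust-region method of Gertz follows each trust-region step with a line search. Suppose that the objective is bounded below, that its gradient is continuous on the closure of the iterates, and that the model Hessians, the scaling matrices, and the inverses of the scaling matrices are bounded. We give a short proof of Gertz's two convergence theorems: a subsequence of the gradients tends to zero, and the whole sequence does so if the iterates are bounded. Indefinite models and arbitrary norms are allowed. The proof needs neither second derivatives nor the extra line-search condition of the original analysis.

**Key words.** Unconstrained Optimization, Trust-Region Methods, Wolfe Conditions, Global Convergence.

## 1. Introduction

An algorithm for minimizing a smooth function $f(x)$ over $x\in\mathbb{R}^n$ should, at the least, drive the gradient $g(x)=\nabla f(x)$ to zero from a remote starting point. Trust regions and line searches are the two usual ways of arranging this. Gertz [4] uses both at every iteration. A trust-region subproblem supplies a direction, a Wolfe line search chooses the distance to move, and that distance is used to set the next radius. The combination suits quasi-Newton methods, because the Wolfe conditions keep the BFGS matrices positive definite.

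The main result of [4] has two parts. Writing $g_k=g(x_k)$, and under boundedness assumptions recalled in Section 3, they are that $\liminf_{k\to\infty}\|g_k\|=0$, and that $\lim_{k\to\infty}\|g_k\|=0$ if the iterates lie in a compact set. The proof occupies eight lemmas and a corollary. It sorts the iterations into several classes, cuts the sequence into blocks, and sums the radii block by block. The second part is then deduced from the first by repeating this construction on each stretch of iterations along which the gradient falls from one level to another.

In this paper, we obtain both parts from two short lemmas, each proved by examining individual iterations. The main observation concerns the second part. If bounded iterates approached a nonstationary point along a subsequence, then the next two radii would both tend to zero, and the second Wolfe condition forbids this. It is therefore enough to look two iterations ahead. No path length has to be estimated for the second part, and it no longer depends on the first.

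Section 2 fixes the notation and discusses earlier work, and Section 3 states the algorithm. The proofs are in Sections 4 and 5 and use no outside results. Section 6 compares our hypotheses with those of [4].

## 2. Trust-Region Methods with a Line Search

Let $\|\cdot\|$ denote any vector norm and the matrix norm that it induces. At the iterate $x_k$, the change in $f$ is modeled by

$$\mathcal{Q}_k(s)=g_k^Ts+\tfrac12 s^TB_ks, \tag{1}$$

where $B_k$ may be singular or indefinite. Given a radius $\delta_k>0$ and a nonsingular scaling matrix $N_k$, a *trial step* is a nonzero vector $s_k$ such that

$$\|N_ks_k\|\le\delta_k,\qquad g_k^Ts_k\le0, \tag{2}$$

and such that Powell's condition

$$-\mathcal{Q}_k(s_k)\ge\tau\|g_k\|\min\left(\frac{\delta_k}{\|N_k\|},\frac{\|g_k\|}{\|B_k\|}\right) \tag{3}$$

holds with a fixed $\tau>0$. The last quotient is read as $+\infty$ if $B_k=0$. With

$$q_k(s)=g_k^Ts+\tfrac12\min(0,s^TB_ks), \tag{4}$$

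the Wolfe conditions of [4] on a step length $\alpha_k>0$ are

$$f(x_k)-f(x_k+\alpha_ks_k)\ge-\eta_1q_k(\alpha_ks_k), \tag{5}$$

$$|g(x_k+\alpha_ks_k)^Ts_k|\le-\omega\left(g_k^Ts_k+\alpha_k\min(0,s_k^TB_ks_k)\right), \tag{6}$$

where $0<\eta_1<\omega<1$. The analysis in [4] also requires that

$$f(x_k+\alpha_ks_k)-\eta_1q_k(\alpha_ks_k)\le f(x_k+s_k)-\eta_1q_k(s_k). \tag{7}$$

We do not assume (7).

For classical trust-region methods, Powell [7] proves that $\liminf\|g_k\|=0$, and Thomas [9] improves this to a limit. Rieussec and Bastin [8] give a recent treatment that covers many rules for the radius, for methods that either accept or reject the trial step. The classical passage to a limit relies on the fact that, away from stationarity, a short step lowers $f$ by at least a fixed multiple of its length. When $B_k$ is indefinite and $\alpha_k$ is small, (3) and (5) guarantee only a decrease of order $\alpha_k^2$, so that argument does not carry over directly.

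Toint [10] and Nocedal and Yuan [6] add line searches to trust-region methods but do not enforce the Wolfe conditions. The method studied here originates in Gertz's thesis [3]. The proof in [4] is the only earlier proof of its two convergence theorems that we have seen, and it is the closest work to ours.

Several of our ingredients come from these sources. The idea of showing that the radii are summable when the gradients stay away from zero goes back to Powell. From [4] we take the splitting of the step lengths at an adjustable threshold (Lemmas 4 and 10 there), the conflict between (3) and (6) for small radii (Lemma 3), and the upper bound on the radii (Lemma 8). We prove what we need of each. Telescoping a combination of the radius and the objective is familiar from the analyses surveyed by Curtis and Scheinberg [2]. Passing to a limit of normalized directions is standard for line searches; see Bertsekas [1, Section 1.2]. See also Mannel [5] on cluster points of a Wolfe line-search method when the gradient is merely continuous. Our contribution is to condense the control of the radius into the single inequality (12), and to apply that inequality at two consecutive iterations in place of Thomas's argument.

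## 3. The Biased Wolfe Trust-Region Algorithm

The following is Algorithm 5.2 of [4] without its stopping tests.

**Algorithm 3.1.** *Biased Wolfe Trust-Region Algorithm (Gertz)*

Fix $x_0$, $\delta_0>0$, $\eta_2\in(\eta_1,1)$, $\alpha_{\min}\in(0,1)$, and $\gamma_3>\nu\ge1$. For $k=0,1,2,\dots$:

1. Find a trial step $s_k$, and find $\alpha_k>0$ satisfying (5) and (6).
2. Set $p_k=\alpha_ks_k$ and $x_{k+1}=x_k+p_k$, and pick $\nu_k\in[1,\nu]$.
3. If $f(x_k)-f(x_k+s_k)\ge-\eta_2q_k(s_k)$ and $\alpha_k\ge\alpha_{\min}$, set
$$\delta_{k+1}=\max\left(\delta_k,\ \nu_k\|N_kp_k\|,\ \gamma_3\|N_ks_k\|\right).$$
Otherwise set $\delta_{k+1}=\nu_k\|N_kp_k\|$.

As in [4], the convergence theorems concern an infinite sequence generated by the algorithm. Conditions that serve only to make Step 1 possible play no further role. We make two assumptions.

**A1.** The sequence $\{f(x_k)\}$ is bounded below, and $g$ is defined and continuous on the closure of $\{x_k\}$.

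**A2.** There is a constant $M$ that bounds $\|B_k\|$, $\|N_k\|$, and $\|N_k^{-1}\|$ for all $k$.

Very little about Step 3 matters. With $\Gamma=\gamma_3/\alpha_{\min}$, it gives

$$\delta_{k+1}\le\Gamma\alpha_k\delta_k \tag{8}$$

and

$$\delta_{k+1}\le\max(\delta_k,\Gamma\|N_kp_k\|). \tag{9}$$

Indeed, $\nu_k\|N_kp_k\|\le\Gamma\|N_kp_k\|\le\Gamma\alpha_k\delta_k$ for every $k$. The other two candidates for $\delta_{k+1}$ arise only when $\Gamma\alpha_k\ge\gamma_3>1$, and then $\gamma_3\|N_ks_k\|\le\Gamma\|N_kp_k\|$ and $\delta_k\le\Gamma\alpha_k\delta_k$.

Step 3 also gives $\delta_{k+1}\ge\|N_kp_k\|>0$. Hence, by (2) and A2,

$$\|s_k\|\le M\delta_k\quad\text{and}\quad\|p_k\|\le M\delta_{k+1}. \tag{10}$$

## 4. First-Order Convergence

Let $d_k=f(x_k)-f(x_{k+1})$. Both terms of $q_k(\alpha_ks_k)$ are nonpositive, so $d_k\ge0$ by (5). Under A1, therefore, $\sum_kd_k<\infty$ and $d_k\to0$.

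For $\epsilon>0$, write $c_\epsilon=\tau\epsilon/M$. Since $q_k\le\mathcal{Q}_k$, condition (3) and A2 give

$$-q_k(s_k)\ge c_\epsilon\min(\delta_k,\epsilon)\quad\text{whenever }\|g_k\|\ge\epsilon. \tag{11}$$

The first lemma says that, away from stationarity, the radius eventually contracts by any factor we please, up to a term proportional to the decrease in $f$.

**Lemma 1.** *Assume A1 and A2, and let $\epsilon>0$ and $0<\theta<1$. There is a constant $C>0$ such that*

$$\delta_{k+1}\le\theta\delta_k+Cd_k \tag{12}$$

*for all sufficiently large $k$ with $\|g_k\|\ge\epsilon$.*

*Proof.* Let $\beta=\theta/\Gamma<1$. If $\alpha_k\le\beta$, then (8) gives $\delta_{k+1}\le\theta\delta_k$.

Suppose that $\alpha_k>\beta$. Then $\alpha_k$ and $\alpha_k^2$ are both at least $\beta\alpha_k$. Because both terms of $q_k(s_k)$ are nonpositive, (5) and (11) give

$$d_k\ge-\eta_1\beta\alpha_kq_k(s_k)\ge\eta_1\beta c_\epsilon\,\alpha_k\min(\delta_k,\epsilon).$$

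For large $k$ we have $d_k<\eta_1\beta^2c_\epsilon\epsilon$, so the minimum must be $\delta_k$. Then (8) gives $\delta_{k+1}\le\Gamma\alpha_k\delta_k\le Cd_k$ with $C=\Gamma/(\eta_1\beta c_\epsilon)$. □

The second lemma says that two consecutive radii can tend to zero only at a stationary point.

**Lemma 2.** *Assume A1 and A2. If $x_k\to x_*$, $\delta_k\to0$, and $\delta_{k+1}\to0$ as $k\to\infty$ in an infinite set $\mathcal{K}$, then $g(x_*)=0$.*

*Proof.* Suppose that $g_*=g(x_*)\ne0$, and let $\epsilon=\|g_*\|/2$. All limits are taken in $\mathcal{K}$. By (10), $s_k\to0$ and $p_k\to0$, so both $g_k$ and $g_{k+1}$ tend to $g_*$. The vectors $u_k=s_k/\delta_k$ are bounded, again by (10), and after shrinking $\mathcal{K}$ we may assume that $u_k\to u$.

For large $k\in\mathcal{K}$ we have $\|g_k\|\ge\epsilon\ge\delta_k$. Dividing (11) and (6) by $\delta_k$ gives

$$-g_k^Tu_k-\tfrac12\min(0,u_k^TB_ks_k)\ge c_\epsilon,$$

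$$|g_{k+1}^Tu_k|\le-\omega\left(g_k^Tu_k+\min(0,u_k^TB_kp_k)\right).$$

The terms containing $B_k$ tend to zero by A2. In the limit, $-g_*^Tu\ge c_\epsilon>0$ and $|g_*^Tu|\le\omega|g_*^Tu|$. This is impossible, since $\omega<1$. □

**Theorem 1.** *Let $\{x_k\}$ be an infinite sequence generated by Algorithm 3.1, and assume A1 and A2. Then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Otherwise there is an $\epsilon>0$ with $\|g_k\|\ge\epsilon$ for all large $k$. Lemma 1 with $\theta=\frac12$ then gives an index $L$ such that

$$\delta_{k+1}\le(\delta_k-\delta_{k+1})+2Cd_k\quad\text{for }k\ge L.$$

Summing, we obtain $\sum_{k\ge L}\delta_{k+1}\le\delta_L+2C\sum_kd_k<\infty$. Thus $\delta_k\to0$, and by (10) the iterates converge to a point $x_*$. By continuity $\|g(x_*)\|\ge\epsilon$, which contradicts Lemma 2. □

## 5. Convergence of the Whole Gradient Sequence

When the iterates are bounded, so are the radii. We may then let $\theta$ tend to zero in (12), and the radii need not be summed.

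**Theorem 2.** *Let $\{x_k\}$ be a bounded infinite sequence generated by Algorithm 3.1, and assume A1 and A2. Then $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof.* The steps $p_k=x_{k+1}-x_k$ are bounded. By (9) and induction, every radius is at most $\Delta=\max(\delta_0,\Gamma M\sup_k\|p_k\|)$.

If the conclusion fails, then $x_k\to x_*$ along some infinite set $\mathcal{K}$, where $g(x_*)\ne0$. Lemma 1, with $\epsilon=\|g(x_*)\|/2$, shows that $\limsup_{k\in\mathcal{K}}\delta_{k+1}\le\theta\Delta$ for every $\theta\in(0,1)$. Together with (10), this gives

$$\delta_{k+1}\to0\quad\text{and}\quad x_{k+1}\to x_*\qquad(k\in\mathcal{K}).$$

The iterates therefore also tend to $x_*$ along $\mathcal{K}'=\{k+1\mid k\in\mathcal{K}\}$, and the same reasoning applies to $\mathcal{K}'$. Along $\mathcal{K}'$ we now have $x_k\to x_*$, $\delta_k\to0$, and $\delta_{k+1}\to0$. Lemma 2 gives $g(x_*)=0$, a contradiction. □

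## 6. Remarks on the Hypotheses

Theorems 1 and 2 correspond to the theorems with the same numbers in [4]. The conditions on the trial step and Assumption A2 are all imposed there. We have dropped the second derivatives of $f$ and condition (7), which is condition (17) of [4]. That condition is used in [4] to handle the first alternative of Step 3, but the test $\alpha_k\ge\alpha_{\min}$ already brings this alternative under (8).

Step 3 enters the proofs only through (8)–(10) and the positivity of the radii. Both theorems therefore hold, under the same assumptions, for the unbiased method [4, Algorithm 5.1], which always sets $\delta_{k+1}=\nu_k\|N_kp_k\|$.

In [4], $f$ is taken to be smooth in a region that contains the iterates. It is understood there that smoothness extends to their limit points, since the proofs of Lemma 3 and Theorem 2 of that paper use the uniform continuity of $g$ on a compact set containing the iterates. Assumption A1 makes this explicit, and it is automatic when $f$ is continuously differentiable and bounded below on $\mathbb{R}^n$ or on a closed region containing the iterates.

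No proof can dispense with this understanding. The function $f(\xi_1,\xi_2)=(\xi_1^2+3\xi_2^2)^{1/2}$ is smooth and positive away from the origin. Take the Euclidean norm, $B_k=0$, $N_k=I$, $\nu_k=1$, any $\tau,\eta_1<\frac12$, and

$$x_k=2^{-k}\left(3,(-1)^k\right),\quad s_k=-3\cdot2^{-k}\left(1,(-1)^k\right),\quad\delta_k=\|s_k\|,\quad\alpha_k=\tfrac12.$$

Then $g_k=\frac{\sqrt3}{2}\left(1,(-1)^k\right)$, and

$$-\mathcal{Q}_k(s_k)=\|g_k\|\delta_k,\quad d_k=-\tfrac23q_k(p_k),\quad g_{k+1}^Ts_k=0,\quad f(x_k+s_k)=f(x_k).$$

Hence (2), (3), and (5)–(7) hold, and Step 3 gives $\delta_{k+1}=\delta_k/2$, as required. The iterates converge to the one point at which $f$ is not smooth, and $\|g_k\|$ is a nonzero constant.

## 7. Conclusion

Under A1 and A2, the first-order theory of the biased Wolfe trust-region method reduces to one lemma for each Wolfe condition. The first condition yields the recurrence (12) for the radius. The second prevents two consecutive radii from vanishing at a nonstationary point. Summing the recurrence proves that $\liminf\|g_k\|=0$, and applying it twice proves that $\|g_k\|\to0$ when the iterates are bounded.
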